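\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\JOT}{J_{\mathrm{OT}}}
\newcommand{\JG}{J_{\mathrm{GMM}}}
\newcommand{\Jb}{J_{\mathrm{best}}}
\newcommand{\Jl}{J_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Far From Optimal Is the Gaussian Mixture Flow?\\ Sharp Dimension-Free Bounds for Tied Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

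\begin{document}
\maketitle

\begin{abstract}
GMMflow steers one Gaussian mixture to another by averaging Gaussian Schr\"odinger bridges, with a component plan chosen by a linear program. We determine how far from optimal this can be when the components of each mixture share a covariance. Let the two covariances be at most $\sigma_0^2I$ and $\sigma_1^2I$, let $H_0,H_1$ be the entropies of the mixture weights, and put $g^2=2\sigma_0^2H_1+2\sigma_1^2H_0$. In every dimension and at every noise level $\epsilon\ge0$, the value $\JOT$ of the linear program exceeds the optimal cost $J^*$ by at most $2g\sqrt{\JOT}+2\epsilon H_1$. We construct instances, of growing dimension and cost, on which \emph{every} component plan loses $(2g-o(1))\sqrt{\JOT}$. For $\epsilon=0$ and one common covariance, the worst-case cost is exactly $(\sqrt{J^*}+g)^2$ at every cost level. If all covariances equal $\sigma^2I$, optimizing the plan lowers the worst-case coefficient to exactly $g$. For component-dependent covariances we prove a dimension-free bound whose leading constant, at $\epsilon=0$, is within a factor $\sqrt{3/2}$ of optimal. The main tool is a sharp two-sided Gaussian correlation inequality.
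\end{abstract}

\section{Introduction and Background}

The Schr\"odinger Bridge (SB) problem asks for the cheapest control that takes a diffusion from one distribution to another. We consider it between Gaussian Mixture Models (GMMs) on $\R^d$:
\begin{equation}\label{SB}
J^*\triangleq\inf_u\ \E\int_0^1\|u_t\|^2\dd t,\quad\text{s.t.}\quad
\begin{cases}\mathrm{d}x_t=u_t\dd t+\sqrt\epsilon\dd w_t,\\
x_0\sim\rho_0=\sum_{i=1}^{N_0}\alpha_0^i\N(\mu_0^i,\Sigma_0^i),\\
x_1\sim\rho_1=\sum_{j=1}^{N_1}\alpha_1^j\N(\mu_1^j,\Sigma_1^j).\end{cases}
\end{equation}
For $\epsilon=0$, $J^*$ is the squared Wasserstein distance $W_2^2(\rho_0,\rho_1)$.

Rapakoulias et al.\ \cite{source} attach a feasible policy to every coupling $\lambda$ of the weights $\alpha_0,\alpha_1$. They bound its cost $\JG(\lambda)$ by a linear function of $\lambda$ and minimize that function. Let $\lambda^{\mathrm{LP}}$ be a minimizer, let $\JOT$ be the minimum, and let $\Jb\triangleq\inf_\lambda\JG(\lambda)$ be the best cost in the whole family. Then
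\begin{equation}\label{chain}
J^*\le\Jb\le\JG(\lambda^{\mathrm{LP}})\le\JOT .
\end{equation}
They estimate the last gap in \eqref{chain} and note that $\Jb$ is hard to obtain. This raises two questions. How large can the excess over $J^*$ be, and how much of it could a better choice of $\lambda$ remove?

Earlier work gives partial answers. For $\epsilon=0$, Delon and Desolneux \cite{DD} bound $\sqrt{\JOT}-\sqrt{J^*}$ by traces of the covariances, a bound that grows like $\sqrt d$. Huang \cite{Huang} finds the asymptotic excess of a fixed configuration as its components move apart. We ask for the worst case over all configurations and dimensions.

Throughout, the weights are positive, $0\prec\Sigma_0^i\preceq\sigma_0^2I$ and $0\prec\Sigma_1^j\preceq\sigma_1^2I$. The answer is expressed through
\begin{equation}\label{g}
H_k\triangleq-\sum_i\alpha_k^i\log\alpha_k^i\le\log N_k,\qquad g\triangleq\sqrt{2\sigma_0^2H_1+2\sigma_1^2H_0}.
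\end{equation}
We call the covariances \emph{tied} if $\Sigma_0^i=\Sigma_0$ and $\Sigma_1^j=\Sigma_1$ for all $i,j$. They are \emph{common} if also $\Sigma_0=\Sigma_1$, and \emph{isotropic} if all equal $\sigma^2I$, in which case we take $\sigma_0=\sigma_1=\sigma$. Our \textbf{main contributions} are as follows.
\begin{enumerate}
\item For tied covariances, $\JOT-J^*\le2g\sqrt{\JOT}+2\epsilon H_1$. For a common covariance and $\epsilon=0$, $\sqrt{\JOT}\le\sqrt{J^*}+g$ (Theorem~\ref{upper}).
\item When the dimension and the number of components are unrestricted, the constant $g$ in these bounds cannot be lowered for any values of the entropies, even if $\JOT$ is replaced by $\Jb$ (Theorem~\ref{lower}). Thus no rule for choosing $\lambda$ has a better worst-case coefficient than the linear program.
\item For isotropic covariances, the worst-case coefficient of $\Jb$ is exactly $g$. For equal entropies, that of the linear program's policy remains $2g$ (Theorem~\ref{iso}).
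\item For arbitrary covariances we prove a dimension-free bound (Theorem~\ref{general}). With $\epsilon=0$, at most $N$ components, covariances at most $\sigma^2I$ and $d\ge4$, the worst-case value of $\sqrt{\Jb}-\sqrt{J^*}$ has order $\sigma\sqrt{\min\{d,\log N\}}$ (Corollary~\ref{cor}).
\end{enumerate}

\section{Preliminaries}

We write $\MI$ for mutual information, $\h$ for differential entropy, and $\mmse(A\mid B)=\E\|A-\E[A\mid B]\|^2$. The standard Gaussian measure is $\gamma$, with density $\varphi$. The vector $G\sim\gamma$ is always independent of everything else.

\subsection{Schr\"odinger Bridges with Gaussian Marginals}

Problem \eqref{SB} has the static form \cite{Leonard}
\begin{equation}\label{static}
J^*=\inf_{X\sim\rho_0,\,Y\sim\rho_1}\C(X,Y),\qquad \C(X,Y)\triangleq\E\|Y-X\|^2-2\epsilon\,\h(Y\mid X)+\epsilon d\log(2\pi\epsilon).
\end{equation}
Terms multiplied by $\epsilon$ are omitted when $\epsilon=0$.

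The bridge from $\N(\mu_0,\Sigma_0)$ to $\N(\mu_1,\Sigma_1)$ is explicit \cite{Bunne}. Let $S\succ0$ solve $S\Sigma_0S+\epsilon S=\Sigma_1$, and put $\ell(c)=c-1-\log c$. The optimal cost is $\|\mu_1-\mu_0\|^2+B$, where
\begin{equation}\label{B}
B=\tr\big[(I-S)\Sigma_0+(I-S^{-1})\Sigma_1\big]-\epsilon\log\det S=\|(S-I)\Sigma_0^{1/2}\|_F^2+\epsilon\tr\ell(S).
\end{equation}
The state and the control are
\begin{equation}\label{GSB}
x_t=(1-t)\mu_0+t\mu_1+\zeta_t,\qquad u_t=\mu_1-\mu_0+K_t\zeta_t,\qquad K_t=(S-I)\big((1-t)I+tS\big)^{-1}.
\end{equation}
Here $\zeta_t$ is centered Gaussian with covariance $(1-t)^2\Sigma_0+t^2\Sigma_1+t(1-t)(\Sigma_0S+S\Sigma_0+\epsilon I)$, and $\int_0^1\E\|K_t\zeta_t\|^2\dd t=B$. If the covariances are diagonal, a coordinate with variance $\nu^2$ at both ends has variance at most $\nu^2+\epsilon t(1-t)$ at time $t$.

\subsection{Mixture Policies}

Draw labels $L=(L_0,L_1)\sim\lambda$ and run the Gaussian bridge between the two selected components. Denote its control by $u_{t|L}$ and its covariance cost \eqref{B} by $B_L$. Set
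\[
U=\mu_0^{L_0},\quad V=\mu_1^{L_1},\quad\Delta=V-U,\quad D=\E\|\Delta\|^2,\quad\Jl(\lambda)=D+\E B_L .
\]
Then $\JOT=\min_\lambda\Jl(\lambda)$. The policy of \cite[Theorem 1]{source} is $u_t(x)=\E[u_{t|L}\mid x_t=x]$, and it produces the same time marginals as the labeled process. Hence
\begin{equation}\label{proj}
\JG(\lambda)=\Jl(\lambda)-\int_0^1\mmse(u_{t|L}\mid x_t)\dd t .
\end{equation}

\subsection{Gaussian Inequalities}

Talagrand's inequality \cite{Tal} states that $W_2^2(\rho,\N(\mu,I))\le2\KL(\rho\,\|\,\N(\mu,I))$.

For a finitely valued vector $V$ with entropy $H(V)$, let $R(\theta)=\MI(V;\theta V+G)$ and $m(\theta)=\mmse(V\mid\theta V+G)$. The function $m$ is continuous and nonincreasing, and $R'(\theta)=\theta m(\theta)$ \cite{GSV}. Consequently,
\begin{equation}\label{immse}
m(1)\le2R(1),\qquad\int_0^\infty\theta m(\theta)\dd\theta\le H(V).
\end{equation}

\section{The Excess Cost of Mixture Policies}

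\subsection{Tied Covariances}

An optimal bridge may choose the destination of a particle according to its position inside its component. It may do the same in reverse at the terminal end. A mixture of Gaussian bridges does neither. The following inequality limits what the two choices can gain together.

\begin{proposition}\label{key}
Let $L_0,L_1$ be finitely valued, with entropies $H_0,H_1$. Let $U$ be a function of $L_0$ and $V$ a function of $L_1$, with values in $\R^d$. Let $Z,Z'\sim\gamma$, with $Z$ independent of $L_0$ and $Z'$ independent of $L_1$. The joint law is otherwise arbitrary. Then, for all $\sigma_0,\sigma_1>0$,
\[
\sigma_0\E\ip VZ+\sigma_1\E\ip U{Z'}\le\sqrt{2\sigma_0^2H_1+2\sigma_1^2H_0}\ \sqrt{\E\|V-U\|^2}.
\]
\end{proposition}

Applying Talagrand's inequality to each term gives the constant $\sigma_0\sqrt{2H_1}+\sigma_1\sqrt{2H_0}$, which can be $\sqrt2$ times larger. Each of those two estimates is sharp by itself. The proposition shows that they cannot be sharp at the same time.

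\begin{theorem}\label{upper}
If the covariances are tied, then for all $d$ and $\epsilon\ge0$,
\begin{equation}\label{cert}
\JOT-J^*\le2g\sqrt{\JOT}+2\epsilon H_1 .
\end{equation}
If the covariance is common and $\epsilon=0$, then $\sqrt{\JOT}\le\sqrt{J^*}+g$.
\end{theorem}

The right side of \eqref{cert} is known as soon as the linear program is solved. As an illustration, take $\epsilon=0$, $d=512$, and ten components per mixture, each with covariance $\sigma^2I$. The bound of \cite{DD} on $\sqrt{\JOT}-\sqrt{J^*}$ is $64\sigma$, while $g\le3.04\sigma$.

For the lower bounds, fix $\sigma_0,\sigma_1>0$, $\epsilon\ge0$, and budgets $\bar H_0,\bar H_1\ge0$ that are not both zero. An instance is \emph{admissible} if $H_0\le\bar H_0$ and $H_1\le\bar H_1$. Its dimension and numbers of components are unrestricted. Let $\bar g^2=2\sigma_0^2\bar H_1+2\sigma_1^2\bar H_0$.

\begin{theorem}\label{lower}
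\begin{enumerate}
\item[(a)] There is a sequence of admissible instances with tied covariances along which $\JOT\to\infty$ and $(\Jb-J^*)/\sqrt{\JOT}\to2\bar g$.
\item[(b)] Let $\epsilon=0$, $\sigma_0=\sigma_1$ and $W>0$. Over admissible instances with a common covariance and $J^*\le W^2$,
\[
\sup\Jb=\sup\JOT=(W+\bar g)^2 .
\]
\end{enumerate}
\end{theorem}

In particular, two mixtures can be arbitrarily close in $W_2$ while every policy in the family spends almost $\bar g^2$ to move one onto the other. The term $2\epsilon H_1$ in \eqref{cert} is also optimal, as shown at the end of Appendix~\ref{A:upper}.

\subsection{Isotropic Components}

The instances behind Theorem~\ref{lower} have ill-conditioned covariances. For isotropic components a better plan does help, and the worst-case improvement is a factor of two.

\begin{theorem}\label{iso}
Consider isotropic instances, with any $\epsilon\ge0$.
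\begin{enumerate}
\item[(a)] Every such instance satisfies $\Jb-J^*\le g\sqrt{J^*}+7(\sigma^2+\epsilon)(H_0+H_1)$.
\item[(b)] Along some admissible sequence, $\JOT\to\infty$ and $(\Jb-J^*)/\sqrt{\JOT}\to\bar g$.
\item[(c)] If $\bar H_0=\bar H_1$, then along some admissible sequence $\lambda^{\mathrm{LP}}$ is unique, $\JOT\to\infty$, and $(\JG(\lambda^{\mathrm{LP}})-J^*)/\sqrt{\JOT}\to2\bar g$.
\end{enumerate}
\end{theorem}

\subsection{Component-Dependent Covariances}

Let $\tilde\sigma_1^2=\sigma_1^2$ if $\epsilon=0$, and $\tilde\sigma_1^2=2\max\{\sigma_1^2,\epsilon\}$ otherwise. Put $\tilde g^2=2\sigma_0^2H_1+2\tilde\sigma_1^2H_0$ and $B_{\max}=\max_{i,j}B_{ij}$.

\begin{theorem}\label{general}
For arbitrary covariances and all $d$ and $\epsilon\ge0$,
\[
\JOT-J^*\le\min\Big\{\sqrt6\,\tilde g\sqrt{\JOT},\ \ 2g\sqrt{\JOT}+2\tilde g\sqrt{B_{\max}}\Big\}+2(\sigma_0\sigma_1+\epsilon)(H_0+H_1).
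\]
\end{theorem}

At $\epsilon=0$ we have $\tilde g=g$, so the first coefficient is within a factor $\sqrt{3/2}$ of the lower bound in Theorem~\ref{lower}. The second bound shows that the coefficient $2g$ is valid for any fixed covariances as $\JOT\to\infty$.

\begin{corollary}\label{cor}
Let $\epsilon=0$. Suppose that each mixture has at most $N\ge2$ components and that all covariances are at most $\sigma^2I$. The following hold for both $\sqrt{\Jb}-\sqrt{J^*}$ and $\sqrt{\JOT}-\sqrt{J^*}$.
\begin{enumerate}
\item[(a)] The supremum over all dimensions and all instances with a common covariance is $(2+o(1))\sigma\sqrt{\log N}$ as $N\to\infty$.
\item[(b)] For $d\ge4$, the supremum over all instances in $\R^d$ lies between two universal positive multiples of $\sigma\sqrt{\min\{d,\log N\}}$.
\end{enumerate}
\end{corollary}

All proofs are in Appendix~\ref{A}.

\section{Related Work}

At $\epsilon=0$, $\sqrt{\JOT}$ is the mixture Wasserstein distance of \cite{CGT,DD}. It is shown in \cite{DD} to exceed $W_2$ by at most $\sum_{k=0,1}(2\sum_i\alpha_k^i\tr\Sigma_k^i)^{1/2}$. For isotropic components, Theorem~\ref{upper} compares two finitely supported measures with their Gaussian smoothings:
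\[
W_2(\mu,\nu)\le W_2\big(\mu*\N(0,\sigma^2I),\,\nu*\N(0,\sigma^2I)\big)+\sigma\sqrt{2H(\mu)+2H(\nu)} .
\]
Ding and Niles-Weed \cite{DN} study the difference of these two distances for fixed measures as $\sigma\to0$.

For $\epsilon>0$, Ganguly et al.\ \cite{GRT} analyze the effect of discarding the labels and choose $\lambda$ by an entropic rule. Theorem~\ref{lower} covers that rule, since it covers every $\lambda$.

The closest work is that of Huang \cite{Huang}. For a fixed configuration with mismatched weights, he shows that the excess grows linearly with the separation of the components. He expresses the slope through optimal cuts of the components, and its reduction under averaging through an integrated estimation error. These two mechanisms also drive our examples. What we add is a bound that holds for all configurations without passing to a limit, together with the exact worst-case constants. The dual certificates in \cite{GRT,Huang} can be tighter on a given instance, but they require integrals in $\R^d$.

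Proposition~\ref{key} is, to our knowledge, new. It resembles Fathi's symmetrized Talagrand inequality \cite{Fathi}, which also replaces a sum of square roots by the square root of a sum. That inequality requires one measure to be centered, whereas our gain comes entirely from conditional means. One step of our proof is the usual transportation argument for concentration \cite{BG}.

Theorem~\ref{iso}(a) uses a comparison between Gaussian correlation and integrated estimation error. Such comparisons were developed by Zadik \cite{Zadik} and in \cite{IMMSE,SubG}, with optimal constants in \cite{IMMSE}. We claim no novelty for the version we need, and prove it in Appendix~\ref{B:mmse} for completeness.

\section{Worst-Case Instances}\label{inst}

\paragraph{Quantizers.}
The instances are built from quantizers of the standard Gaussian. A quantizer $q:\R^k\to\{1,\dots,N\}$ has cell probabilities $\alpha^j>0$, entropy $H$, and centroids $c^j=\E[G\mid q(G)=j]$. Put $\omega^2=\sum_j\alpha^j\|c^j\|^2=\E\ip{c^{q(G)}}G$. Part (b) below is the familiar efficiency of threshold quantizers at low rate \cite{MN}.

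\begin{lemma}\label{quant}
\begin{enumerate}
\item[(a)] For every $r$, $\ W_2^2\big(\gamma,\sum_j\alpha^j\N(rc^j,I)\big)\le(r-1)^2\omega^2+2H-\omega^2$. Moreover, $\omega^2\le2H$.
\item[(b)] For every $\bar H\ge0$, there are quantizers with distinct centroids, with $H\le\bar H$, and with $\omega^2$ arbitrarily close to $2\bar H$.
\end{enumerate}
\end{lemma}

\paragraph{The instances.}
Take quantizers $q_0,q_1$ on $\R^{k_0},\R^{k_1}$, and use their cell probabilities as mixture weights. For $r,\tau>0$ and $0<\delta\le\min\{\sigma_0,\sigma_1\}$, define on $\R^{k_0}\times\R^{k_1}\times\R\times\R$
\begin{equation}\label{ex}
\mu_0^i=(r\sigma_1c_0^i,\ 0,\ \tau i,\ 0),\qquad\mu_1^j=(0,\ r\sigma_0c_1^j,\ 0,\ \tau j),\qquad\Sigma_k=\operatorname{diag}(\sigma_k^2I,\ \delta^2,\ \delta^2).
\end{equation}
Let $\hat g^2=\sigma_0^2\omega_1^2+\sigma_1^2\omega_0^2$. We always assume $\hat g>0$. By Lemma~\ref{quant}(b), admissible quantizers make $\hat g$ arbitrarily close to $\bar g$.

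Every initial mean is orthogonal to every terminal mean, so $D$ is the same for all plans. A better transport sends each particle to the component indexed by the cell of $q_1$ that contains its noise, and uses $q_0$ in the same way at the other end. This saves about $2r\hat g^2$.

The last two coordinates are \emph{tags}. They reveal both labels at almost all times, so the averaging in \eqref{proj} saves almost nothing. Without the tags, and with isotropic covariances, averaging recovers up to about half of the loss.

\section{Conclusion and Limitations}

For tied covariances, the worst-case loss of GMMflow is governed by the single quantity $g$ in \eqref{g}. Changing the component plan cannot improve the leading constant in general. For isotropic components it can improve it to $g$ and no further.

We have not found the exact dimension-free constant for component-dependent covariances. At $\epsilon=0$ it lies between $2g$ and $\sqrt6\,g$. The lower bounds concern the policy family of \cite{source}, and they say nothing about policies that split components or use other paths. Theorem~\ref{iso}(a) shows that a better plan exists but gives no fast way to find it. We do not treat the multi-marginal, linear time-varying, or continuous-mixture problems of \cite{source}.

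\begin{thebibliography}{99}\small
\bibitem{source} G. Rapakoulias, A. R. Pedram, F. Liu, L. Zhu, P. Tsiotras. Go with the flow: fast diffusion for Gaussian mixture models. NeurIPS, 2025. arXiv:2412.09059.
\bibitem{DD} J. Delon, A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. \emph{SIAM J. Imaging Sci.}, 2020.
\bibitem{Huang} H. Huang. When are lifted Schr\"odinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds. arXiv:2612.19588.
\bibitem{Leonard} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 2014.
\bibitem{Bunne} C. Bunne, Y.-P. Hsieh, M. Cuturi, A. Krause. The Schr\"odinger bridge between Gaussian measures has a closed form. AISTATS, 2023.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
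\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{CGT} Y. Chen, T. T. Georgiou, A. Tannenbaum. Optimal transport for Gaussian mixture models. \emph{IEEE Access}, 2019.
\bibitem{DN} Y. Ding, J. Niles-Weed. Asymptotics of smoothed Wasserstein distances in the small noise regime. arXiv:2206.06452.
\bibitem{GRT} S. Ganguly, G. Rapakoulias, P. Tsiotras. Lifted Schr\"odinger bridges for Gaussian mixture endpoints: projection gaps and path-space obstructions. arXiv:2605.24795.
\bibitem{Fathi} M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. arXiv:1806.06389.
\bibitem{BG} S. Bobkov, F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 1999.
\bibitem{Zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
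\bibitem{IMMSE} Integrated minimum mean-square error and entropic optimal transport. arXiv:2612.49174.
\bibitem{SubG} Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.
\bibitem{MN} D. Marco, D. L. Neuhoff. Low-resolution scalar quantization for Gaussian sources and squared error. \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{AL} G. Aishwarya, D. Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664.
\bibitem{KZZ} T. T. Kadota, M. Zakai, J. Ziv. Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inf. Theory}, 1971.
\end{thebibliography}

\appendix
\section{Proofs}\label{A}

\subsection{Proof of Proposition~\ref{key}}

Let $D=\E\|V-U\|^2$. Let $p_0,p_1$ be the densities of $U+G$ and $V+G$, and put $R_0=\MI(U;U+G)$ and $R_1=\MI(V;V+G)$. The vector $T=U+Z$ has density $p_0$, because $Z$ is independent of $L_0$. Define
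\begin{equation}\label{y}
y\triangleq\E\log\frac{\varphi(T-V)}{p_0(T)}=R_0+\E\ip VZ-\frac D2 .
\end{equation}
The equality follows from $\log\varphi(T-V)=\log\varphi(Z)+\ip{V-U}Z-\frac12\|V-U\|^2$ and $\E\ip UZ=0$. Furthermore,
\begin{equation}\label{K}
\mathcal K\triangleq\E\,\KL\big(\mathrm{Law}(T\mid L_1)\,\|\,\N(V,I)\big)=\MI(L_1;T)-y\le H_1-y .
\end{equation}

For each value $v$ of $V$, let $f_v(x)=\log\big(\varphi(x-v)/p_1(x)\big)$. This is minus a log-sum-exp of affine functions of $x$, so it is concave. Its gradient is $v-\E[V\mid V+G=x]$. Also,
\[
\E f_V(T)=y+\KL(p_0\|p_1)\ge y .
\]

Apply Talagrand's inequality conditionally on $L_1$. It gives a vector $T^\circ$ with conditional law $\N(V,I)$ and $\E\|T-T^\circ\|^2\le2\mathcal K$. We have $\E f_V(T^\circ)=R_1$. By \eqref{immse}, $\E\|\nabla f_V(T^\circ)\|^2=\mmse(V\mid V+G)\le2R_1$. Concavity and the Cauchy--Schwarz inequality now give, for every $\kappa>0$,
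\[
y\le\E f_V(T^\circ)+\E\ip{\nabla f_V(T^\circ)}{T-T^\circ}\le R_1+2\sqrt{R_1\mathcal K}\le(1+\kappa)R_1+\frac{H_1-y}\kappa .
\]
Solving for $y$ yields $y\le\kappa R_1+H_1/(1+\kappa)$. Take $\kappa=\sigma_1/\sigma_0$, insert \eqref{y}, and multiply by $\sigma_0$:
\[
\sigma_0\E\ip VZ\le\frac{\sigma_0D}2+\sigma_1R_1-\sigma_0R_0+\frac{\sigma_0^2H_1}{\sigma_0+\sigma_1}.
\]
Exchanging the roles of the two sides gives
\[
\sigma_1\E\ip U{Z'}\le\frac{\sigma_1D}2+\sigma_0R_0-\sigma_1R_1+\frac{\sigma_1^2H_0}{\sigma_0+\sigma_1}.
\]
When these are added, $R_0$ and $R_1$ cancel. Apply the sum to $(tU,tV)$ and divide by $t>0$:
\[
\sigma_0\E\ip VZ+\sigma_1\E\ip U{Z'}\le\frac{(\sigma_0+\sigma_1)tD}2+\frac{g^2}{2(\sigma_0+\sigma_1)t}.
\]
The infimum of the right side over $t$ is $g\sqrt D$. \qed

\subsection{Proof of Theorem~\ref{upper}}\label{A:upper}

The first two steps hold for arbitrary covariances and will be used again.

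\paragraph{Labels for a coupling.}
Let $(X,Y)$ be a coupling with finite cost $\C=\C(X,Y)$. Draw $L_0$ from its posterior given $X$ and, independently, $L_1$ from its posterior given $Y$. The law $\lambda$ of $L$ is a feasible plan. Put $\xi=X-U$ and $\eta=Y-V$. Given $L_0$, we have $\xi\sim\N(0,\Sigma_0^{L_0})$. Given $L_1$, we have $\eta\sim\N(0,\Sigma_1^{L_1})$. Define
\[
\Gamma\triangleq\E\ip\Delta{\xi-\eta}=\E\ip V\xi+\E\ip U\eta .
\]
Let $\sigma_0Z=\xi+(\sigma_0^2I-\Sigma_0^{L_0})^{1/2}G$, and define $Z'$ from $\eta$ in the same way. These vectors satisfy the assumptions of Proposition~\ref{key}, so
\begin{equation}\label{Gamma}
\Gamma\le g\sqrt D .
\end{equation}

\paragraph{The entropy term.}
Let $S=S_L$ be the matrix of the bridge with labels $L$, and let $\hat\eta$ be any square-integrable function of $(X,L)$. Suppose that $\epsilon>0$. Since $L_0$ and $Y$ are independent given $X$, we have $\h(Y\mid X)\le\h(Y\mid X,L)+H_1$. We bound $\h(Y\mid X,L)$ by the cross-entropy with $\N(V+\hat\eta,\epsilon S)$ and obtain
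\begin{equation}\label{gibbs}
\C\ge\E\|Y-X\|^2-\E\ip{\eta-\hat\eta}{S^{-1}(\eta-\hat\eta)}-\epsilon\,\E\log\det S-2\epsilon H_1 .
\end{equation}
For $\epsilon=0$, \eqref{gibbs} is immediate. We will combine it with the identity
\begin{equation}\label{quad}
\|z'-z\|^2-\ip{z'-Sz}{S^{-1}(z'-Sz)}=\ip z{(I-S)z}+\ip{z'}{(I-S^{-1})z'} .
\end{equation}

\paragraph{Tied covariances.}
Now $S$ does not depend on $L$. We have $\E\|Y-X\|^2=D-2\Gamma+\E\|\eta-\xi\|^2$. Taking $\hat\eta=S\xi$ in \eqref{gibbs} and using \eqref{quad} and \eqref{B} gives
\begin{equation}\label{tied}
\C\ge\Jl(\lambda)-2\Gamma-2\epsilon H_1 .
\end{equation}
By \eqref{Gamma}, $\C\ge\Jl(\lambda)-2g\sqrt{\Jl(\lambda)}-2\epsilon H_1$.

Suppose, in general, that $c,c'\ge0$ and that every coupling satisfies $\C\ge\Jl(\lambda)-c\sqrt{\Jl(\lambda)}-c'$. Then
\begin{equation}\label{mono}
J^*\ge\JOT-c\sqrt{\JOT}-c' .
\end{equation}
Indeed, if $\JOT\le c^2$, the right side is at most zero. Otherwise, use $\Jl(\lambda)\ge\JOT$ and the fact that $x-c\sqrt x$ increases for $x\ge c^2$. This proves \eqref{cert}.

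If $\epsilon=0$ and the covariance is common, then $B=0$ and $\JOT\le D$. Since $\E\ip\Delta{Y-X}=D-\Gamma\ge D-g\sqrt D$, the Cauchy--Schwarz inequality gives $\sqrt D\le\sqrt\C+g$. Taking the infimum over couplings completes the proof. \qed

\paragraph{Optimality of the term $2\epsilon H_1$.}
Fix $\epsilon>0$, take $N_0=1$ and distinct terminal means, and let all covariances be $\sigma^2I$. Use the independent coupling in \eqref{static}. Since $\h(Y)=\h(\eta)+\MI(L_1;Y)$ and $B\ge-2\epsilon\h(\eta)+\epsilon d\log(2\pi\epsilon)$, we get
\[
\JOT-J^*\ge2\epsilon\,\MI(L_1;Y)-2d\sigma^2 .
\]
As $\sigma\to0$, the right side tends to $2\epsilon H_1$, while $g\sqrt{\JOT}=O(\sigma\sqrt{\log(1/\sigma)})$ tends to zero.

\subsection{Proof of Lemma~\ref{quant}}

(a) Let $\gamma_j$ be $\gamma$ conditioned on cell $j$, and let $\bar\gamma_j$ be its translate with mean zero. For every $\mu$,
\[
W_2^2(\gamma_j,\N(\mu,I))=\|\mu-c^j\|^2+W_2^2(\bar\gamma_j,\gamma).
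\]
At $\mu=0$, Talagrand's inequality gives $W_2^2(\bar\gamma_j,\gamma)\le2\log(1/\alpha^j)-\|c^j\|^2$. Averaging over $j$ shows that $\omega^2\le2H$. Taking $\mu=rc^j$ and using the joint convexity of $W_2^2$ gives the first claim.

(b) For $\bar H=0$, use one cell. Otherwise, split $\R$ at a large threshold $z$, and let $p=\gamma((z,\infty))$. The upper centroid is at least $z$, so $\omega^2\ge pz^2$. As $z\to\infty$, the entropy $H_z$ satisfies $H_z\sim p\log(1/p)\sim pz^2/2$ and tends to zero. Both $H$ and $\omega^2$ are additive over products. The product of $\lfloor\bar H/H_z\rfloor$ copies therefore has the required properties for large $z$. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{A:lower}

Fix the quantizers. Implied constants may depend on them and on $\sigma_0,\sigma_1,\epsilon$, but not on $\lambda$. For the instance \eqref{ex}, every plan has the same value $D=r^2\hat g^2+O(\tau^2)$, with $D\ge r^2\hat g^2$.

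\paragraph{A cheap coupling.}
Let $Z,Z'\sim\gamma$ be independent. Let $L_1$ be $q_1$ applied to the second block of $Z$, and let $L_0$ be $q_0$ applied to the first block of $Z'$. Put $\xi=\Sigma_0^{1/2}Z$, $\eta=\Sigma_1^{1/2}Z'$, $X=U+\xi$ and $Y=V+\eta$.

Since $L_0$ is independent of $Z$ and $L_1$ is independent of $Z'$, this is a coupling of $\rho_0$ and $\rho_1$. It has $\Gamma=r\sigma_0^2\omega_1^2+r\sigma_1^2\omega_0^2=r\hat g^2$. Moreover,
\[
\h(Y\mid X)\ge\h(Y\mid Z,L_0)=\h(\eta\mid L_0)\ge\h(\eta)-H_0 .
\]
Therefore,
\begin{equation}\label{cheap}
J^*\le D-2r\hat g^2+B'+2\epsilon H_0,\qquad B'\triangleq\tr\Sigma_0+\tr\Sigma_1-\epsilon\log\det(e\Sigma_1/\epsilon).
\end{equation}
The quantity $B'$ is the cost of coupling the two centered Gaussians independently, so $B\le B'$.

\paragraph{The cost of every plan.}
For tied covariances, put $\mathcal E^2=\int_0^1\mmse(\Delta\mid x_t)\dd t$. By \eqref{GSB} and the triangle inequality, the integral in \eqref{proj} is at most $(\mathcal E+\sqrt B)^2$. Hence
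\begin{equation}\label{dec}
\JG(\lambda)\ge D-\mathcal E^2-2\sqrt B\,\mathcal E .
\end{equation}
In \eqref{ex}, the last coordinate of $x_t$ is $t\tau L_1$ plus a centered Gaussian of variance at most $\delta^2+\epsilon t$. Rounding to the nearest label misidentifies $L_1$ with probability at most
\[
2\exp\Big(-\frac{t^2\tau^2}{8(\delta^2+\epsilon t)}\Big)\le2e^{-t^2\tau^2/(16\delta^2)}+2e^{-t\tau^2/(16\epsilon)} .
\]
The last term is absent if $\epsilon=0$. The integral over $t$ is at most $8\delta/\tau+32\epsilon/\tau^2$. The other tag identifies $L_0$ in the same way, with $1-t$ in place of $t$. Thus, uniformly in $\lambda$,
\begin{equation}\label{tags}
\mathcal E^2=O\big((r^2+\tau^2)(\delta/\tau+\epsilon/\tau^2)\big).
\end{equation}

\paragraph{Part (a).}
Take $\tau=r^{3/4}$ and $\delta=1/r$, and let $r\to\infty$. Then $B\le B'=O(\log r)$, $\mathcal E^2=O(\sqrt r)$ and $\sqrt{\JOT}\sim r\hat g$. By \eqref{cheap} and \eqref{dec}, $\Jb-J^*\ge2r\hat g^2-o(r)$. Therefore,
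\begin{equation}\label{ratio}
\liminf_{r\to\infty}\frac{\Jb-J^*}{\sqrt{\JOT}}\ge2\hat g .
\end{equation}
Let $\hat g\to\bar g$ and pass to a diagonal sequence. Theorem~\ref{upper} supplies the matching upper limit.

\paragraph{Part (b).}
Theorem~\ref{upper} gives $\Jb\le\JOT\le(W+\bar g)^2$. For the converse, fix $1<r<1+W/\bar g$, take $\delta=\tau^2$, and let $\tau\to0$. Here $B=0$, so \eqref{dec} and \eqref{tags} give $\Jb\ge r^2\hat g^2-o(1)$.

Setting the tag means to zero moves each mixture by $O(\tau)$ in $W_2$. The resulting mixtures are products over the blocks, and their tag factors agree. Applying Lemma~\ref{quant}(a) in the first two blocks gives
\[
J^*\le(r-1)^2\hat g^2+\bar g^2-\hat g^2+o(1).
\]
This is less than $W^2$ when $\hat g$ is close to $\bar g$ and $\tau$ is small. Hence $\sup\Jb\ge r^2\bar g^2$. Let $r$ increase to $1+W/\bar g$. \qed

\subsection{Proof of Theorem~\ref{iso}}

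Here $S=sI$, where $0<s\le1$ and $1/s-s=\epsilon/\sigma^2$. The covariance of $\zeta_t$ is $\nu_t^2I$, with
\[
\nu_t^2=\sigma^2\big(1+t(1-t)(s+1/s-2)\big)\in[\sigma^2,\ \sigma^2+\epsilon t(1-t)].
\]
With $a_t=1-t+ts\le1$, equation \eqref{GSB} becomes $u_{t|L}=K_tx_t+(V-sU)/a_t$.

\paragraph{Part (a).}
Take any coupling of finite cost $\C$, with the labels and the plan $\lambda$ of Appendix~\ref{A:upper}. Define
\[
m_1(\theta)=\mmse(V\mid L_0,\theta V+G),\qquad m_0(\theta)=\mmse(U\mid L_1,\theta U+G).
\]
Revealing $L_0$ can only reduce the estimation error. Since $a_t\le1$ and $\nu_t\ge\sigma$, it follows that $\mmse(u_{t|L}\mid x_t)\ge m_1(t/\sigma)$.

Similarly, reveal $L_1$ and put $t'=1-t$. Since $s/a_t=(1+t'(1/s-1))^{-1}$ and $1/s-1\le\epsilon/\sigma^2$,
\[
\mmse(u_{t|L}\mid x_t)\ge(s/a_t)^2m_0(t'/\sigma)\ge(1-2\epsilon t'/\sigma^2)\,m_0(t'/\sigma).
\]
We use the first bound for $t\le1/2$ and the second for $t>1/2$. Apply Lemma~\ref{area} of Appendix~\ref{B:mmse} with $\beta=1/(2\sigma)$, to $(V,\xi/\sigma)$ given $L_0$ and to $(U,\eta/\sigma)$ given $L_1$. Together with \eqref{immse}, this gives
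\[
\int_0^1\mmse(u_{t|L}\mid x_t)\dd t\ge\sigma\int_0^\beta(m_0+m_1)\dd\theta-2\epsilon\int_0^\infty\theta m_0\dd\theta\ge\Gamma-2\sigma^2(H_0+H_1)-2\epsilon H_0 .
\]
By \eqref{proj} and \eqref{tied},
\[
\JG(\lambda)\le\C+\Gamma+2(\sigma^2+\epsilon)(H_0+H_1).
\]
Equations \eqref{Gamma} and \eqref{tied} also give $D-2g\sqrt D\le\C+2\epsilon H_1$. Hence $\sqrt D\le\sqrt\C+2g+\sqrt{2\epsilon H_1}$, and so
\[
\Gamma\le g\sqrt\C+\tfrac52g^2+\epsilon H_1 .
\]
Substitute $g^2=2\sigma^2(H_0+H_1)$ in the term $\frac52g^2$, and let $\C\downarrow J^*$.

\paragraph{Part (b).}
Use \eqref{ex} without the tags, and let $r\to\infty$. Now $D=r^2\hat g^2$, the quantities $B,B'$ are constant, and \eqref{cheap} and \eqref{dec} still hold.

Let $m(\theta)=\mmse(c_1^{L_1}\mid\theta c_1^{L_1}+G)$. We have $0\le m\le\omega_1^2$. By \eqref{immse}, for every $\beta>0$,
\[
\int_0^\infty m\dd\theta\le\int_0^\beta(1-\theta/\beta)\,\omega_1^2\dd\theta+\frac{H_1}\beta=\frac{\beta\omega_1^2}2+\frac{H_1}\beta .
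\]
Thus $\int_0^\infty m\le\omega_1\sqrt{2H_1}$. For every $\lambda$, the second block of $x_t$ has the form $tr\sigma c_1^{L_1}+\nu_tG$. Substituting $\theta=rt$ and using dominated convergence,
\[
\int_0^1\mmse(V\mid x_t)\dd t\le r\sigma^2\int_0^rm\Big(\frac\theta{\sqrt{1+\epsilon\theta/(r\sigma^2)}}\Big)\dd\theta\le r\sigma^2\omega_1\sqrt{2H_1}+o(r).
\]
The same argument applies to $U$. As $U$ and $V$ occupy different blocks, the Cauchy--Schwarz inequality gives $\mathcal E^2\le r\hat g\bar g+o(r)$, uniformly in $\lambda$. Hence
\[
\Jb-J^*\ge r\hat g(2\hat g-\bar g)-o(r),\qquad\sqrt{\JOT}\sim r\hat g .
\]
Let $\hat g\to\bar g$ along a diagonal sequence. Part (a) supplies the upper limit.

\paragraph{Part (c).}
Take the instance of part (b) with $q_0=q_1$ and distinct centroids. Add one coordinate of variance $\sigma^2$, in which $\mu_0^i$ equals $i$ and $\mu_1^j$ equals $j$. Then $D=r^2\hat g^2+\E(L_0-L_1)^2$, so the diagonal plan is the unique solution of the linear program. The coupling used for \eqref{cheap} gives $J^*\le r^2\hat g^2-2r\hat g^2+O(1)$.

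Under the diagonal plan, the means of distinct active bridges are at least a constant times $r$ apart at all times, while $\nu_t^2\le\sigma^2+\epsilon$. Choosing the nearest mean therefore identifies $L$ with error probability $e^{-\Omega(r^2)}$. Thus $\mathcal E\to0$, and \eqref{dec} gives $\JG(\lambda^{\mathrm{LP}})\ge r^2\hat g^2-o(1)$. We conclude as in Theorem~\ref{lower}(a). \qed

\subsection{Proof of Theorem~\ref{general}}

Use the labels of Appendix~\ref{A:upper}. Write $\Sigma_k=\Sigma_k^{L_k}$ and $A_k=\Sigma_k^{1/2}$, and define
\begin{gather*}
a=\E[\xi\mid L],\qquad C_0=A_0^{-1}\mathrm{Cov}(\xi\mid L)A_0^{-1},\qquad Q_0=A_0(I-S)A_0,\\
b=\E[\eta\mid L],\qquad C_1=A_1^{-1}\mathrm{Cov}(\eta\mid L)A_1^{-1},\qquad Q_1=A_1(I-S^{-1})A_1 .
\end{gather*}
Let $\chi_k=\frac12\E\tr\ell(C_k)$. Gaussians maximize entropy for a given covariance, so
\[
\tfrac12\E\|A_0^{-1}a\|^2+\chi_0\le\MI(L_1;\xi\mid L_0)\le H_1 .
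\]
The same argument applies at the terminal end. Hence
\begin{equation}\label{budget}
\E\|a\|^2\le2\sigma_0^2(H_1-\chi_0),\qquad\E\|b\|^2\le2\sigma_1^2(H_0-\chi_1).
\end{equation}

Take $\hat\eta=b+S(\xi-a)$ in \eqref{gibbs}, and apply \eqref{quad} to $\xi-a$ and $\eta-b$. Since $\Gamma=\E\ip\Delta{a-b}$, we have $\E\|\Delta+b-a\|^2\ge D-2\Gamma$. We obtain
\begin{equation}\label{gen}
\C\ge\Jl(\lambda)-2\Gamma+\sum_{k=0,1}\E\tr\big[Q_k(C_k-I)\big]-2\epsilon H_1 .
\end{equation}

\paragraph{Bounds on $Q_0$ and $Q_1$.}
By \eqref{B}, $\|Q_0\|_F^2\le\sigma_0^2B_L$. For $Q_1$, put $M=I-S^{-1}$ and $P=S\Sigma_0S$, so that $\Sigma_1=P+\epsilon S$. Then
\[
\|Q_1\|_F^2=\tr(M\Sigma_1M\Sigma_1)=\tr\big[MPM(P+2\epsilon S)\big]+\epsilon^2\|S-I\|_F^2\le\tilde\sigma_1^2B_L .
\]
For the last inequality, note that $\tr(MPM)=\|(S-I)A_0\|_F^2$ and $P+2\epsilon S\preceq\tilde\sigma_1^2I$. Also, $(c-1)^2\le2\max\{1,c\}\ell(c)$ for $c>0$, and $\epsilon S\preceq\sigma_1^2I$.

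The matrix $F=A_0SA_0$ satisfies $F^2+\epsilon F=A_0\Sigma_1A_0$, so $F\preceq\sigma_0\sigma_1I$. The matrix $A_1S^{-1}A_1$ is similar to $F+\epsilon I$. Therefore $Q_0\succeq-\sigma_0\sigma_1I$ and $Q_1\succeq-(\sigma_0\sigma_1+\epsilon)I$.

\paragraph{The covariance terms.}
For $z\ge0$ we have $\ell(1+z+z^2/2)\ge z^2/2$. For $0\le z<1$ we have $\ell(1-z)\ge z^2/2$. It follows that
\[
-\sqrt{2\ell(c)}\le c-1\le\sqrt{2\ell(c)}+\ell(c)\qquad(c>0).
\]
Let $Q\succeq-\Lambda I$ with $\Lambda\ge0$, and let $C\succ0$. Working in an eigenbasis of $C$ gives
\[
\tr[Q(C-I)]\ge-\|Q\|_F\sqrt{2\tr\ell(C)}-\Lambda\tr\ell(C).
\]
Put $x=2\sigma_0^2\chi_0+2\tilde\sigma_1^2\chi_1$. By \eqref{budget}, $\chi_0\le H_1$ and $\chi_1\le H_0$, so $x\le\tilde g^2$. Also, $\sigma_0\sqrt{\chi_0}+\tilde\sigma_1\sqrt{\chi_1}\le\sqrt x$. Thus \eqref{gen} yields
\begin{equation}\label{gen2}
\C\ge\Jl(\lambda)-2\Gamma-2\sqrt{x\,\E B_L}-2(\sigma_0\sigma_1+\epsilon)(H_0+H_1).
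\end{equation}
The second bound of the theorem follows from \eqref{gen2}, \eqref{Gamma} and \eqref{mono}.

For the first bound, \eqref{budget} gives $\E\|a-b\|^2\le2(\tilde g^2-x)$. Together with \eqref{Gamma}, this gives
\[
\Gamma\le\sqrt{D\min\{\tilde g^2,\,2(\tilde g^2-x)\}}\le\sqrt{D\,(\tfrac32\tilde g^2-x)},
\]
because a minimum of two numbers is at most their average. By the Cauchy--Schwarz inequality, $\Gamma+\sqrt{x\,\E B_L}\le\sqrt{3/2}\;\tilde g\sqrt{\Jl(\lambda)}$. Substitute this in \eqref{gen2} and apply \eqref{mono}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Since $\sqrt{\Jb}-\sqrt{J^*}\ge(\Jb-J^*)/(2\sqrt{\JOT})$, equation \eqref{ratio} shows that the supremum is at least $\hat g$ for any permitted quantizers. The instances used there have a common covariance when $\sigma_0=\sigma_1$.

(a) Use the quantizer on $\R^N$ that returns the index of the largest coordinate. It has $\omega\ge\E\max_jG_j=(1-o(1))\sqrt{2\log N}$, so $\hat g\ge(2-o(1))\sigma\sqrt{\log N}$. Theorem~\ref{upper} gives the upper bound $g\le2\sigma\sqrt{\log N}$.

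(b) Let each quantizer record the signs of $k=\min\{\lfloor\log_2N\rfloor,\lfloor d/2\rfloor-1\}\ge1$ coordinates and ignore the others. Then $\omega^2=2k/\pi$ and $\hat g=2\sigma\sqrt{k/\pi}$, which proves the lower bound.

Theorem~\ref{general} gives $\JOT-J^*\le\sqrt6\,g\sqrt{\JOT}+g^2$. Treating $\JOT\le g^2$ and $\JOT>g^2$ separately, we get $\sqrt{\JOT}-\sqrt{J^*}\le(1+\sqrt6)g$. Finally, for the labels of any coupling, $\sqrt D\le\sqrt\C+2\sigma\sqrt d$ and $B_L\le2d\sigma^2$. Hence $\sqrt{\JOT}-\sqrt{J^*}\le(2+\sqrt2)\sigma\sqrt d$. \qed

\section{Gaussian Correlation and Estimation Error}\label{B:mmse}

The following lemma is a truncated form of the comparisons studied in \cite{Zadik,IMMSE,SubG}. Its middle step is a feedback version of the principle that contracting a Gaussian channel's input reduces information \cite{AL}.

\begin{lemma}\label{area}
Let $V$ be finitely valued, let $m(\theta)=\mmse(V\mid\theta V+G)$, and let $Z\sim\gamma$ be arbitrarily coupled with $V$. For every $\beta>0$,
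\[
\E\ip VZ\le\int_0^\beta m(\theta)\dd\theta+\frac{H(V)}\beta .
\]
\end{lemma}

\begin{proof}
Let $\Psi(\beta)$ be the supremum of $\beta\E\ip VZ-\MI(V;Z)$ over couplings. It is convex in $\beta$. The independent coupling and the Gibbs variational inequality give $0\le\Psi(\beta)\le\beta^2\E\|V\|^2/2$.

The supremum is attained by a coupling of the form
\[
\Pr(V=v\mid Z=z)=\Pr(V=v)\,e^{\beta\ip vz-\psi(v)-f(z)},\qquad f(z)=\log\E e^{\beta\ip Vz-\psi(V)} .
\]
To see this, choose the finite vector $\psi$ to minimize $\E f(Z)+\E\psi(V)$. The first-order condition gives the correct law of $V$, and the Gibbs inequality gives optimality. The function $f$ is smooth, convex and Lipschitz.

Let $\MI_\beta$ be the mutual information of this coupling. Wherever $\Psi$ is differentiable, $\Psi'(\beta)$ equals $\E\ip VZ$ under it. Therefore $(\Psi(\beta)/\beta)'=\MI_\beta/\beta^2$ almost everywhere.

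We claim that $\MI_\beta\le R(\beta)=\MI(V;\beta V+G)$. By rescaling $V$, assume that $\beta=1$. Given $V=v$, the density of $Z$ is proportional to $e^{-f(z)}\varphi(z-v)$. By Doob's transform, this is the law at time one of
\[
\mathrm{d}z_t=b_t(V,z_t)\dd t+\mathrm{d}w_t,\quad z_0=0,\qquad b_t(v,z)=v+\big(\nabla\log P_{1-t}e^{-f}\big)\big(z+(1-t)v\big).
\]
Here $P_s$ denotes convolution with $\N(0,sI)$. The drift is bounded, since $f$ is Lipschitz. The Hessian of $\log P_se^{-f}$ is at most $0$ by Pr\'ekopa's theorem. It is at least $-I/s$, as for any Gaussian convolution. Hence $v\mapsto b_t(v,z)$ is $1$-Lipschitz.

Let $y_u=uV+w'_u$, with $w'$ an independent Brownian motion. Let $\mathcal F_{t,u}$ be generated by $z_{[0,t]}$ and $y_{[0,u]}$, and put $\Phi(t,u)=\MI(V;\mathcal F_{t,u})$. For a Gaussian channel with bounded drift, possibly with feedback, the mutual information is half the integrated causal estimation error of the drift \cite{KZZ}. Applying this to each path conditionally on the other gives
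\[
\partial_t\Phi=\tfrac12\mmse\big(b_t(V,z_t)\mid\mathcal F_{t,u}\big),\qquad\partial_u\Phi=\tfrac12\mmse(V\mid\mathcal F_{t,u}).
\]
Both expressions are continuous in $(t,u)$, because the posterior probabilities are continuous by Girsanov's formula and the drifts are bounded.

A conditional variance is half the expected squared distance between two conditionally independent copies. Since $z_t$ is $\mathcal F_{t,u}$-measurable, the Lipschitz property gives $\partial_t\Phi\le\partial_u\Phi$. So $\Phi(t,1-t)$ is nonincreasing, and $\MI_1\le\Phi(1,0)\le\Phi(0,1)=R(1)$. This proves the claim.

Integrating by parts and using $R'(\theta)=\theta m(\theta)$,
\[
\frac{\Psi(\beta)}\beta\le\int_0^\beta\frac{R(\theta)}{\theta^2}\dd\theta=\int_0^\beta m(\theta)\dd\theta-\frac{R(\beta)}\beta\le\int_0^\beta m(\theta)\dd\theta .
\]
Every coupling satisfies $\beta\E\ip VZ\le\Psi(\beta)+H(V)$, and the lemma follows.
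\end{proof}

\end{document}
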